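# Thompson Sampling with Arbitrary Priors for Risk-Averse Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Thompson Sampling is defined for any prior and any measure of risk, but its optimality is known mainly for a few priors with explicit posteriors. We analyze the unmodified algorithm for general, possibly nonparametric, priors and for all weakly continuous criteria, including the mean-variance, CVaR and the mean. For every prior, the pulls of suboptimal arms obey the Lai–Robbins bound almost surely at almost every instance. The bound holds in expectation at every instance that satisfies a new support condition. Schwartz's classical condition is not enough, since it allows nearly linear expected regret. For connected models with compact log-likelihoods we obtain an exact characterization: every prior of full support is asymptotically optimal if and only if the Lai–Robbins divergence is strictly increasing in its target value. As consequences, Dirichlet process, Pólya tree and logistic Gaussian process priors are asymptotically optimal, and so is every proper prior of full support for Gaussian mean-variance bandits.

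## 1 Introduction

In a multi-armed bandit (MAB), a player repeatedly picks an arm and sees a random reward from that arm only. A risk-neutral player ranks the arms by their means. In medicine or finance, the ranking should also penalize variability. Thompson Sampling (Thompson, 1933) treats all such rankings alike: it draws a reward law for each arm from the posterior and plays the arm whose draw ranks highest. Zhu and Tan (2020) brought this idea to mean-variance bandits and asked how it performs for other risk measures.

Much of the method's appeal is that the player may choose the prior. Existing optimality proofs do not allow this freedom. They rest on anti-concentration inequalities for an explicit posterior, and they are redone for each new prior and criterion. We ask which priors, models and criteria make the algorithm optimal, and we answer without computing a posterior.

### 1.1 Related Work

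The benchmark is the lower bound of Lai and Robbins (1985) and Burnetas and Katehakis (1996). For the mean, Thompson Sampling attains it with the uniform prior on Bernoulli arms (Kaufmann et al., 2012; Agrawal and Goyal, 2013) and with the Jeffreys prior on one-parameter exponential families (Korda et al., 2013). Honda and Takemura (2014) showed that some improper Gaussian priors are optimal and others are not. Riou and Honda (2020) treated bounded rewards with Dirichlet weights. Baudry et al. (2023) gave a common analysis of a modified algorithm, which still needs two-sided tail bounds for each posterior.

Results for general priors are weaker. Russo and Van Roy (2014) bounded the Bayesian regret. Gopalan et al. (2014) gave high-probability bounds for finitely supported priors, and Liu and Li (2016) studied the dependence on the prior mass of the truth. Vashishtha (2026) reports logarithmic regret for a variant of Dirichlet process sampling.

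Mean-variance bandits were studied by Sani et al. (2012) and Vakili and Zhao (2016). After Zhu and Tan (2020), optimal Dirichlet-weight algorithms were found for CVaR (Baudry et al., 2021) and for a class of continuous criteria on finite alphabets (Chang and Tan, 2022). Chang (2026) states such a result for continuous criteria and sub-Gaussian arms with bounded densities. We know of no earlier proof of the optimal constant for a nonconjugate nonparametric prior, even for the mean.

Our results parallel the posterior consistency theorems of Doob (1949), Freedman (1963) and Schwartz (1965), and we use their arguments as presented by Ghosal and van der Vaart (2017).

### 1.2 Contributions

- **A guarantee for every prior:** At almost every instance, Thompson Sampling obeys the Lai–Robbins bound almost surely. On compact models its expected regret is nearly logarithmic (Theorem 1).
- **A support condition for expected regret:** The bound holds in expectation whenever the prior supports the arms and *surrounds* the best one (Theorem 2). Without the second requirement the regret can be as large as $n/\log^3 n$ (Theorem 3).
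- **An exact characterization:** Among connected models with compact log-likelihoods, we determine when every prior of full support is optimal (Theorem 4).
- **Optimal constants for standard priors:** These include all tail-free priors of full support, at every instance with rewards in $[0,1]$ (Theorem 5 and Corollary 1).

Section 2 sets up the problem and Section 3 describes the algorithm. Section 4 states the results and Section 5 concludes. Full proofs are in the supplementary material.

## 2 Problem formulation

There are $K$ arms whose reward laws $\nu_1,\dots,\nu_K$ belong to a *model* $\mathcal M$ of probability laws on $\mathbb R$. In round $t$ the player picks an arm $A_t$ and observes an independent reward from it. We write $T_{i,n}$ for the number of pulls of arm $i$ in $n$ rounds. Arms are ranked by a *criterion* $U:\mathcal M\to\mathbb R$. The following is assumed throughout.

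**Assumption 1.** The model $\mathcal M$ is weakly closed and $U$ is weakly continuous on it. For every compact interval $J$ and $c>0$, the set $\{Q\in\mathcal M:Q(J)\ge c\}$ is weakly compact.

For the mean-variance $U=\rho\mu-\sigma^2$, the assumption holds for all laws on $[0,1]$ and for the Gaussian laws together with the point masses. It also holds for the laws with $\mathbb E|X|^p\le B$, where $p>2$.

**Definition 1.** Let arm 1 be a best arm, and put $U^*=U(\nu_1)$ and $\Delta_i=U^*-U(\nu_i)$. The *expected regret* is $\mathcal R_n=\sum_i\Delta_i\,\mathbb E[T_{i,n}]$.

Zhu and Tan (2020) instead use the empirical mean-variance $\widehat{\mathrm{MV}}_n$ of the collected rewards. That regret is also controlled by the numbers of pulls.

**Lemma 1** (Vakili and Zhao, 2016). *For the mean-variance,*
$$n\big(U^*-\mathbb E[\widehat{\mathrm{MV}}_n]\big)\le\sum_i\big(\Delta_i+(\mu_i-\mu_1)^2\big)\,\mathbb E[T_{i,n}].$$

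Indeed, the empirical variance is at most the average of $(X-\mu_1)^2$. On a pull of arm $i$, the variable $\rho X-(X-\mu_1)^2$ has mean $U(\nu_i)-(\mu_i-\mu_1)^2$.

**Definition 2.** The *Lai–Robbins divergence* is
$$\mathcal K(\nu,u)=\inf\{\mathrm{KL}(\nu,Q):Q\in\mathcal M,\ U(Q)\ge u\}.$$
A policy is *asymptotically optimal* at an instance if every suboptimal arm satisfies
$$\limsup_{n\to\infty}\frac{\mathbb E[T_{i,n}]}{\log n}\le\frac1{\mathcal K(\nu_i,U^*)}.\tag{1}$$

The right side is finite by Lemma S-1. Section 4.5 compares it with the lower bound.

## 3 The algorithm and its priors

Let $\Pi$ be a probability measure on $\mathcal M$, used as an independent prior for each arm.

> **Algorithm 1: Thompson Sampling (TS)**
>
> For $t=1,2,\dots$:
> 1. For each arm $i$, independently draw a law $P_{i,t}$ from the posterior of $\Pi$ given that arm's rewards.
> 2. Set $\theta_{i,t}=U(P_{i,t})$.
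> 3. Play an arm maximizing $\theta_{i,t}$, breaking ties uniformly at random.

### 3.1 Dominated priors

Call $\Pi$ *dominated* if $\Pi$-almost every law $P$ has a jointly measurable density $p$ with respect to one $\sigma$-finite measure. The posterior is then given by Bayes' formula. The next two definitions concern dominated priors and laws $\nu\in\mathcal M$ with a density, also written $\nu$.

**Definition 3.** The prior *supports* $\nu$ if, for every $\varepsilon>0$,
$$\Pi\big\{P:\ \mathrm{KL}(\nu,P)<\varepsilon,\ \ \mathbb E_\nu[\log^2(\nu/p)]<\infty\big\}>0.$$

This is Schwartz's condition with a finite second moment added. For a probability measure $\gamma$ on densities, write $g_\gamma(x)=\exp\int\log p(x)\,\gamma(dP)$ for their geometric mean.

**Definition 4.** The prior *surrounds* $\nu$ if for every $u<U(\nu)$ there are $C<\infty$ and $\delta\in(0,1)$ with the following property. For $\Pi$-almost every $Q$ with $U(Q)\le u$, some probability measure $\gamma\le C\,\Pi$ concentrated on $\{U>u\}$ satisfies
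$$\int_{\{q\nu>0\}}\frac{q\,\nu}{g_\gamma}\le1-\delta.\tag{2}$$

In words, data from an inferior law $Q$ are explained better by some group of good laws than by $\nu$ itself.

### 3.2 Tail-free priors

Fix nested finite partitions of $[0,1]$ into nondegenerate intervals, with mesh tending to zero. We call $\Pi$ *tail-free* if, for each partition, the posterior of the cell probabilities is the one computed from the cell counts alone. Dirichlet processes and Pólya trees have this property with their usual conjugate posteriors (Ghosal and van der Vaart, 2017, Chapters 3–4). Such priors need not be dominated.

## 4 Regret analysis

### 4.1 Regret analysis for arbitrary priors

**Theorem 1.** *Let $\Pi$ be any prior on $\mathcal M$.*

*(a) At $\Pi^K$-almost every instance, and at every instance whose arms are supported by $\Pi$, each suboptimal arm satisfies*
$$\limsup_{n\to\infty}\frac{T_{i,n}}{\log n}\le\frac1{\mathcal K(\nu_i,U^*)}\qquad\text{almost surely.}$$

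*(b) If $\mathcal M$ is compact, then $\mathcal R_n=o\big(\log n\,(\log\log n)^2\big)$ at $\Pi^K$-almost every instance.*

**Remark 1 (Generality).** The almost-everywhere statements need no densities, smoothness or finite dimension. One may always take $\mathcal M$ to be the weak support of $\Pi$. Fan and Glynn (2022) proved an almost sure law of this kind for Gaussian TS.

### 4.2 Regret analysis for surrounding priors

**Theorem 2.** *If $\Pi$ supports $\nu_1,\dots,\nu_K$ and surrounds $\nu_1$, then TS is asymptotically optimal at this instance.*

The hypotheses can often be checked for all criteria at once.

**Proposition 1.** *In each of the following cases, a dominated prior $\Pi$ supports and surrounds $\nu$ for every criterion.*

*(a) For every $\varepsilon>0$ and every continuous $h:\mathbb R\to[\frac12,\frac32]$ with $\int h\nu=1$, we have $\Pi\{p\ge(1-\varepsilon)h\nu\text{ a.e.}\}>0$.*

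*(b) The prior is carried by, and has full support on, a minimal exponential family in $\mathcal M$ with an open convex set of natural parameters, and $\nu$ belongs to that family.*

Case (a) covers every $\nu$ on a finite alphabet under any prior of full support on the simplex. It also covers the class $\mathcal D$ of continuous positive densities on $[0,1]$, whenever $\Pi$ charges every sup-norm ball centered in $\mathcal D$. An example is the logistic Gaussian process prior $p\propto e^W$, where $W$ has full support in $C[0,1]$.

**Theorem 3.** *Let $\mathcal M$ consist of all laws on $[0,1]$ and let $U$ be nonconstant. There are a prior that supports every member of $\mathcal D$, an instance in $\mathcal D^2$ and a constant $c>0$ such that*
$$\mathcal R_n\ge \frac{c\,n}{\log^3n}\qquad\text{for all }n\ge2.$$

**Remark 2 (The assumption).** At this instance the posterior is consistent and Theorem 1(a) applies. The expected regret comes from rare runs in which the best arm is abandoned. So surrounding cannot be dropped from Theorem 2.

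### 4.3 Regret analysis for log-compact models

Call $\mathcal M$ *log-compact* if its laws are mutually absolutely continuous and it is compact in the metric $d(P,Q)=\operatorname{ess\,sup}|\log(p/q)|$. This metric then induces the weak topology on $\mathcal M$.

**Theorem 4.** *For a connected log-compact model and any criterion, the following are equivalent.*

1. *For every $Q\in\mathcal M$, the function $u\mapsto\mathcal K(Q,u)$ is strictly increasing on $[U(Q),\max U]$.*
2. *Under every prior of full support, TS is asymptotically optimal at every instance.*
3. *Under every prior of full support and at every instance, $\mathcal R_n$ is bounded by some power of $\log n$ for large $n$.*

**Remark 3 (When the condition holds).** If condition 1 fails, then some $\mathrm{KL}(Q,\cdot)$ has a local minimum other than $Q$. Convex models therefore satisfy it for every criterion. A heavy-tailed example is the closed convex hull of the Student densities with three degrees of freedom whose location and scale lie in a compact set.

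**Remark 4 (When it fails).** Take the mean on the alphabet $\{0,\frac12,1\}$. Let $Q$ be uniform, and let $\nu$ minimize $\mathrm{KL}(Q,\cdot)$ among laws of mean $0.51$. Let $\mathcal M$ be a path in the open simplex with three legs. It leaves $Q$ at constant mean, climbs to mean $0.51$ outside $\{\mathrm{KL}(Q,\cdot)\le\mathrm{KL}(Q,\nu)\}$, and reaches $\nu$ at constant mean. Then $\mathcal K(Q,\cdot)$ is constant on $(0.5,0.51]$. This obstruction is related to the discrimination equivalence of Fan and Glynn (2024).

### 4.4 Regret analysis for tail-free priors

**Theorem 5.** *Let $\mathcal M$ consist of all laws on $[0,1]$, and let $\Pi$ be tail-free with full weak support. Then TS is asymptotically optimal for every criterion at every instance.*

**Remark 5 (The arms).** The reward laws may be discrete, continuous or singular. Any Dirichlet process whose base measure charges every open interval of $[0,1]$ qualifies.

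### 4.5 Comparisons with lower bounds

A policy is *consistent* on $\mathcal C\subseteq\mathcal M$ if $\mathcal R_n=o(n^a)$ for all $a>0$ at all instances in $\mathcal C^K$. The lower bound for such policies uses the strict inequality $U(Q)>U^*$. We therefore call an instance *regular* if $\mathcal K(\nu_i,\cdot)$ is right-continuous at $U^*$ for every suboptimal $i$. By monotonicity, each $\nu_i$ excludes at most countably many values of $U^*$.

**Corollary 1.** *Consider one of the following settings.*

1. *$\mathcal C=\mathcal M$ and $\Pi$ are as in Theorem 5.*
2. *$\mathcal M$ consists of all laws on $[0,1]$, $\mathcal C=\mathcal D$, and $\Pi$ is a prior on densities that charges every sup-norm ball centered in $\mathcal D$.*
3. *$\mathcal M$ is the Gaussian model, $\mathcal C$ is its part with positive variance, and $\Pi$ is a proper prior on $\mathcal C$ of full support.*
4. *$\mathcal C=\mathcal M$ satisfies the conditions of Theorem 4, and $\Pi$ has full support.*

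*At every regular instance in $\mathcal C^K$, TS satisfies $\mathbb E[T_{i,n}]/\log n\to1/\mathcal K(\nu_i,U^*)$ for each suboptimal $i$. No policy consistent on $\mathcal C$ has a smaller lower limit. For the mean-variance, every instance in settings 1–3 is regular. For CVaR and the mean, this holds in settings 1–2.*

For Gaussian mean-variance bandits with a unique best arm, Lemma 1 now gives, for every $\rho\ge0$,
$$\limsup_{n\to\infty}\frac{n\big(U^*-\mathbb E[\widehat{\mathrm{MV}}_n]\big)}{\log n}\le\sum_{i\ge2}\frac{\Delta_i+(\mu_i-\mu_1)^2}{\mathcal K(\nu_i,U^*)}.$$

The coefficient in Theorem 3 of Zhu and Tan (2020) stays bounded when $\Delta_i\to0$ while the means and variances stay apart. In that regime $\mathcal K=O(\Delta_i^2)$, so the argument of Section S-7 shows that their bound cannot hold for small gaps. We do not use it. There is no conflict with Honda and Takemura (2014), whose suboptimal priors are improper.

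### 4.6 Proof sketch of Theorem 2

Draw all rewards in advance and call the resulting table $\mathcal X$. Let $G_{i,s}(u)$ be the posterior probability of $\{U>u\}$ given the first $s$ rewards of arm $i$. We drop the index $i$ when discussing a single law $\nu$. Put $Z_t=\max_j\theta_{j,t}$.

**Lemma 2** (after Agrawal and Goyal, 2013). *For every $u$,*
$$\mathbb E\big[\#\{t:Z_t\le u\}\mid\mathcal X\big]\le\sum_{s\ge0}\Big(\frac1{G_{1,s}(u)}-1\Big),$$
$$\mathbb E\big[\#\{t\le n:A_t=i,\ \theta_{i,t}>u\}\mid\mathcal X\big]\le\sum_{s\ge0}\min\{1,nG_{i,s}(u)\}.$$

Every pull of arm $i$ is counted by one of these two sets, so
$$\mathbb E[T_{i,n}]\le\sum_{s\ge0}\mathbb E\Big[\frac1{G_{1,s}(u)}-1\Big]+\sum_{s\ge0}\mathbb E\big[\min\{1,nG_{i,s}(u)\}\big].\tag{3}$$

The first term is where earlier proofs need anti-concentration. It is a sum of expected posterior odds, and the odds are linear in the prior mass of the inferior laws. We can therefore treat each inferior law separately and choose a different lower bound on the denominator for each. Expected inverse posteriors were also used by Liu and Li (2016). The gain here comes from comparing $Q$ with laws other than the truth.

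**Lemma 3 (Expected odds).** *If $\Pi$ supports and surrounds $\nu$ and $u<U(\nu)$, then*
$$\mathbb E_\nu\big[1/G_s(u)-1\big]\le C(1-\delta)^s\qquad\text{for all }s\ge0.$$

The second term is controlled by a sharp form of posterior consistency.

**Lemma 4 (Posterior decay).** *The following hold for $\Pi$-almost every $\nu$, and for every $\nu$ that $\Pi$ supports.*

*(a) If $u>U(\nu)$ and $0<\kappa<\mathcal K(\nu,u)$, then $\sum_s\mathbb P_\nu(G_s(u)>e^{-\kappa s})<\infty$.*

*(b) If $u<U(\nu)$, then $\sum_s(1/G_s(u)-1)<\infty$ almost surely.*

Thus the first term of (3) is bounded, and the second is at most $\kappa^{-1}\log n+O(1)$.

## 5 Conclusion

The optimality of Thompson Sampling does not depend on conjugacy or on risk neutrality. It follows from a support condition on the prior, and on connected log-compact models its validity for all priors is decided by the Lai–Robbins divergence alone.

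Our condition is sufficient, and we have not shown it necessary for an individual prior. Priors that couple the arms remain to be treated. So do criteria that are not weakly continuous, such as the mean-variance without a moment bound.

# Supplementary Material

## S-1 Proof of Theorem 2

The other proofs reuse the lemmas of this section, so it comes first.

### S-1.1 Notation

Write $Qf=\int f\,dQ$. For a sample $x_1,\dots,x_s$ and a dominated prior, put
$$p^s=\prod_{r\le s}p(x_r),\qquad m_S=\int_Sp^s\,\Pi(dP),\qquad m=m_{\mathcal M}.$$
Given $u$, let $A=\{U>u\}$ and $B=\{U\le u\}$. Then $G_s(u)=m_A/m$.

### S-1.2 Preliminary lemmas

**Lemma S-1.** *For $\nu\in\mathcal M$, the function $\mathcal K(\nu,\cdot)$ is left-continuous, and it is positive above $U(\nu)$. The infimum defining it is attained when finite.*

*Proof.* Take a compact interval $J$ with $\nu(J)\ge\frac12$. Data processing gives $\mathrm{KL}(\nu,Q)\ge\frac12\log(1/Q(J))-\log2$. By Assumption 1 and lower semicontinuity of KL, each set $\{Q\in\mathcal M:\mathrm{KL}(\nu,Q)\le r\}$ is compact.

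Attainment and left-continuity follow by taking convergent subsequences of near-minimizers and using the continuity of $U$. Attainment implies positivity. ∎

**Lemma S-2 (Tests).** *Let $0<\kappa<\mathcal K(\nu,u)$. There are a weak neighborhood $O$ of $\nu$ and events $E_s$, determined by $s$ rewards, such that:*

- *$\mathbb P_Q(E_s)\le e^{-\kappa s}$ for every $Q\in\mathcal M$ with $U(Q)\ge u$;*
- *$\sum_s\mathbb P_{\nu'}(E_s^c)<\infty$ for every $\nu'\in O$.*

*Proof.* Fix $\kappa'\in(\kappa,\mathcal K(\nu,u))$. We find finitely many bounded continuous functions such that every $Q$ with $U(Q)\ge u$ satisfies, for one of them,
$$\nu f-\log Qe^f>\kappa'.\tag{S-1}$$

Take a continuous $\chi:\mathbb R\to[0,1]$ that vanishes outside a compact interval $J$ and has $\nu\chi\ge\frac12$. Put $L=2\kappa'+2$. Then $f=L\chi$ works whenever $Q(J)<e^{-L}$.

The remaining laws form a compact set. The Donsker–Varadhan formula states that $\mathrm{KL}(\nu,Q)$ is the supremum of the left side of (S-1) over bounded continuous $f$. So each remaining $Q$ satisfies (S-1) for some $f$. The condition is open in $Q$, and finitely many functions suffice.

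Add constants to the resulting functions $f_j$ so that $\nu f_j=\kappa'-\kappa>0$. Then (S-1) reads $Qe^{f_j}<e^{-\kappa}$. Let
$$E_s=\Big\{\sum_{r\le s}f_j(X_r)\ge0\text{ for all }j\Big\},\qquad O=\{\nu':\nu'f_j>0\text{ for all }j\}.$$
Markov's inequality gives the first claim and Hoeffding's inequality gives the second. ∎

*Proof of Lemma 2.* Condition on $\mathcal X$ and on the past. Let $G=G_{1,T_{1,t-1}}(u)$, which we may assume positive. Let $w$ be the probability that all other scores are at most $u$.

The event $Z_t\le u$ has probability $(1-G)w$, while $A_t=1$ has probability at least $Gw$. So the first probability is at most $1/G-1$ times the second. Sum over $t$, noting that arm 1 is pulled at most once at each sample size. This proves the first bound.

For the second, at most one round has $A_t=i$ and $T_{i,t-1}=s$. By a union bound, the probability that some round $t\le n$ has $T_{i,t-1}=s$ and $\theta_{i,t}>u$ is at most $nG_{i,s}(u)$. ∎

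### S-1.3 Proof of Lemma 4

*Part (a), supported $\nu$.* Choose $\varepsilon>0$ with $\kappa+3\varepsilon<\mathcal K(\nu,u)$, and take the events $E_s$ of Lemma S-2 at rate $\kappa+3\varepsilon$. For some finite $L$, the set
$$N=\{P:\mathrm{KL}(\nu,P)<\varepsilon,\ \mathbb E_\nu[\log^2(\nu/p)]\le L\}$$
has positive prior mass. Put $Y=\int\log(\nu/p)\,\Pi(dP\mid N)$. Then $\nu Y\le\varepsilon$ and $\nu Y^2\le L$. Jensen's inequality gives, almost surely,
$$m\ge m_N\ge\Pi(N)\,\nu^s\exp\Big(-\sum_{r\le s}Y(X_r)\Big)>0.\tag{S-2}$$

Let $F_s=\{\sum_{r\le s}Y(X_r)\le2\varepsilon s\}$. For i.i.d. variables of finite variance, the probabilities that the sample mean deviates by a fixed amount are summable (Hsu and Robbins, 1947). Hence $\sum_s\mathbb P_\nu(F_s^c)<\infty$. Moreover,
$$\mathbb E_\nu[\mathbf 1_{E_s\cap F_s}G_s(u)]\le\frac{e^{2\varepsilon s}}{\Pi(N)}\int_A\mathbb P_Q(E_s)\,\Pi(dQ)\le\frac{e^{-(\kappa+\varepsilon)s}}{\Pi(N)}.$$
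Markov's inequality and the summability of $\mathbb P_\nu(E_s^c)$ finish this case.

*Part (a), almost every $\nu$.* Fix rationals $u$ and $0<\kappa<\kappa'$. The weak topology is second countable, so countably many neighborhoods from Lemma S-2, at rate $\kappa'$, cover $\{\nu:\mathcal K(\nu,u)>\kappa'\}$. For each of them, the definition of the posterior gives
$$\int\mathbb E_\nu[\mathbf 1_{E_s}G_s(u)]\,\Pi(d\nu)=\int_A\mathbb P_Q(E_s)\,\Pi(dQ)\le e^{-\kappa's}.$$
Thus $\sum_s\mathbb P_\nu(E_s,\ G_s(u)>e^{-\kappa s})$ is $\Pi$-integrable, and hence finite almost everywhere. After discarding countably many null sets, (a) holds for all rational $u$ and $\kappa$. Monotonicity of $G_s$ and Lemma S-1 extend it to real values.

*Part (b).* Apply (a) to the criterion $-U$ at a level $-u'$, where $u<u'<U(\nu)$. By Borel–Cantelli, $1-G_s(u)$ decays exponentially almost surely. It remains to show that no $G_s(u)$ vanishes.

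For supported $\nu$, Pinsker's inequality and continuity give $N\subseteq A$ for small $\varepsilon$, so (S-2) applies. For $\nu\sim\Pi$ and rational $u$,
$$\mathbb P\big(U(\nu)>u,\ G_s(u)=0\big)=\mathbb E\big[G_s(u)\mathbf 1\{G_s(u)=0\}\big]=0.$$
Real $u$ follow by monotonicity. ∎

### S-1.4 Bounding the first term of (3)

We prove Lemma 3. We have just seen that $m_A>0$ almost surely, so $1/G_s(u)-1=m_B/m_A$. By Tonelli's theorem,
$$\mathbb E_\nu\Big[\frac{m_B}{m_A}\Big]=\int_B\mathbb E_\nu\Big[\frac{q^s}{m_A}\Big]\,\Pi(dQ).$$
For a given $Q$, take $\gamma$ from Definition 4. Jensen's inequality gives
$$m_A\ge\frac1C\int p^s\,\gamma(dP)\ge\frac1C\prod_{r\le s}g_\gamma(x_r).$$
The integrand is therefore at most $C\big(\int q\nu/g_\gamma\big)^s\le C(1-\delta)^s$. This bound is pointwise in $Q$, so no measurable choice of $\gamma$ is needed. Lemma 3 follows, and the first term of (3) is at most $C/\delta$.

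### S-1.5 Bounding the second term of (3)

Let $U(\nu_i)<u<U^*$ and $0<\kappa<\mathcal K(\nu_i,u)$. By Lemma 4(a), the second term is at most
$$\sum_s\min\{1,ne^{-\kappa s}\}+\sum_s\mathbb P\big(G_{i,s}(u)>e^{-\kappa s}\big)\le\frac{\log n}\kappa+O(1).$$
Divide (3) by $\log n$ and let $n\to\infty$. Then let $\kappa\uparrow\mathcal K(\nu_i,u)$ and $u\uparrow U^*$, using Lemma S-1. This proves Theorem 2. ∎

## S-2 Proof of Theorem 1

*Part (a).* Fix $u$ and $\kappa$ as in Section S-1.5, and let $\varepsilon>0$. By Lemma 4, almost every table has $\sum_s(1/G_{1,s}(u)-1)<\infty$, and has $G_{i,s}(u)\le e^{-\kappa s}$ for all $s\ge s_0$ and some $s_0$. Condition on such a table.

By Lemma 2, only finitely many rounds have $Z_t\le u$. Put $b_t=\max\{s_0,(1+\varepsilon)\kappa^{-1}\log t\}$. The event $\{T_{i,t-1}\ge b_t,\ \theta_{i,t}>u\}$ has probability at most $t^{-1-\varepsilon}$, so it also occurs finitely often.

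Eventually, then, arm $i$ is pulled only when $T_{i,t-1}<b_t$. Hence $\limsup T_{i,n}/\log n\le(1+\varepsilon)/\kappa$. Pass to the limit in $\varepsilon$, $\kappa$ and $u$ along sequences.

*Part (b).* Draw the instance from $\Pi^K$ and fix $\varepsilon>0$. Actions depend on the instance only through observed rewards, so the posterior given the history is the product of the arm posteriors. As in Russo and Van Roy (2014), the true and sampled instances are conditionally i.i.d. Consequently,
$$\mathbb P(Z_t<U^*-\varepsilon)=\mathbb P(Z_t>U^*+\varepsilon).$$

Let $H_t=\{\theta_{A_t,t}>U(\nu_{A_t})+\varepsilon\}$. The event on the right implies $H_t$. Also, $\Delta_{A_t}>2\varepsilon$ implies either $H_t$ or the event on the left. Therefore
$$\mathbb P(\Delta_{A_t}>2\varepsilon)\le2\,\mathbb P(H_t).$$

By compactness, there is $\eta>0$ such that $|U(P)-U(Q)|\le\varepsilon$ whenever the two distribution functions differ by at most $2\eta$. The true distribution function is more than $\eta$ from the empirical one of $s$ rewards with probability at most $2e^{-2s\eta^2}$ (Massart, 1990). The same holds for a posterior draw, which has the same joint law with the data. So
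$$\mathbb E\big[G_{i,s}(U(\nu_i)+\varepsilon)\big]\le4e^{-2s\eta^2}.$$
Lemma 2, applied conditionally on the instance, now gives
$$\sum_{t\le n}\mathbb P(\Delta_{A_t}>2\varepsilon)\le2K\sum_{s\ge0}\min\{1,4ne^{-2s\eta^2}\}\le2K+\frac{K\log(4en)}{\eta^2}.$$

Let $f_n$ be the expected number of these rounds given the instance, and put $n_k=2^{2^k}$. The sum $\sum_kf_{n_k}/(k^2\log n_k)$ is integrable, so its terms tend to zero almost everywhere. Since $f_n$ is nondecreasing, $f_n=o(\log n\,(\log\log n)^2)$. Taking $\varepsilon=1,\frac12,\frac13,\dots$ covers all positive gaps. ∎

## S-3 Proof of Proposition 1

*Case (a).* If $p\ge(1-\varepsilon)\nu$, then $\log(\nu/p)\le-\log(1-\varepsilon)$. Its negative part is square-integrable, because $\log^2y\le y$ for $y\ge1$. Taking $h=1$ thus shows that $\Pi$ supports $\nu$.

Let $u<U(\nu)$. By continuity there are $a\in(0,1]$ and finitely many continuous $f_j$, with $|f_j|\le1$ and $\nu f_j=0$, such that
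$$\{Q\in\mathcal M:Qf_j<a\text{ for all }j\}\subseteq A.$$
Put $h_j=1+af_j/4$, $\varepsilon=a^2/16$ and $N_j=\{p\ge(1-\varepsilon)h_j\nu\}$. Every $P\in N_j$ has $Pf_l\le a/4+\varepsilon<a$ for all $l$. Hence $N_j\subseteq A$.

Given $Q\in B$, choose $j$ with $Qf_j\ge a$ and set $\gamma=\Pi(\cdot\mid N_j)$. Then $g_\gamma\ge(1-\varepsilon)h_j\nu$. Since $1/(1+y)\le1-y+2y^2$ for $|y|\le\frac12$,
$$\int\frac{q\nu}{g_\gamma}\le\frac{Q(1/h_j)}{1-\varepsilon}\le\frac{1-a^2/8}{1-a^2/16}<1.$$
So (2) holds with $C=\max_j1/\Pi(N_j)$.

*Case (b).* Write $p_\xi=\exp(\xi\cdot S-\psi(\xi))$ for $\xi\in\mathbb R^k$, and let $\nu=p_\xi$. The prior supports $\nu$ because KL is continuous in the parameter and $S$ has all moments.

Choose $r>0$ so that the closed ball of radius $3r$ about $\xi$ consists of parameters of laws in $A$. For $Q=p_{\xi'}\in B$, let $v$ be the vector of length $r$ pointing from $\xi$ to $\xi'$. Convexity of $\psi$ along this line gives
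$$\begin{aligned}\log\int\frac{p_{\xi'}\,p_\xi}{p_{\xi+v}}&=\psi(\xi+v)-\psi(\xi)-\big[\psi(\xi')-\psi(\xi'-v)\big]\\&\le2\psi(\xi+v)-\psi(\xi)-\psi(\xi+2v)\le-c.\end{aligned}$$
Here $c>0$ is independent of $v$, by strict convexity and compactness of the sphere.

Consider the $2^k$ open cubes of small side $\zeta$ with a corner at $\xi+v$. Each contains a cube from a fixed finite grid, so their prior masses are at least some $1/C$, uniformly in $v$. Their conditional means lie one in each open orthant around $\xi+v$. Hence $\xi+v$ is a convex combination of these means.

The corresponding mixture $\gamma\le C\Pi$ of conditional priors has mean $\xi+v$. For $\zeta$ small, uniformly in $v$, it is concentrated on $A$ and
$$g_\gamma=p_{\xi+v}\exp\Big(\psi(\xi+v)-\int\psi\,d\gamma\Big)\ge e^{-c/2}p_{\xi+v}.$$
So (2) holds with $1-\delta=e^{-c/2}$. ∎

## S-4 Proof of Theorem 3

Both negative results use a converse to Lemma 2.

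**Lemma S-3 (Waiting time).** *Let $K=2$, let $\Pi$ support $\nu_2$, and let $u<U(\nu_2)$. There is $c>0$ such that, for all $n\ge s$,*
$$\mathbb E[T_{2,n}]\ge c\ \mathbb E\Big[\min\Big\{n-s,\ \Big\lfloor\frac1{2G_{1,s}(u)}\Big\rfloor\Big\}\Big].$$

*Proof.* By Lemma 4(b), $W=\prod_{r\ge0}G_{2,r}(u)$ is positive almost surely. Condition on the table, and let $\ell$ be the minimum in the display. If arm 1 never reaches $s$ pulls, then $T_{2,n}\ge n-s\ge\ell$.

Otherwise, consider the $\ell$ rounds after it does. With probability at least $(1-G_{1,s}(u))^\ell W\ge W/2$, all of them have $\theta_{1,t}\le u<\theta_{2,t}$. On that event $T_{2,n}\ge\ell$ as well. Since $W$ and $\ell$ depend on different arms, the lemma holds with $c=\mathbb E[W]/2$. ∎

The class $\mathcal D$ is convex and weakly dense. It therefore contains laws with $U(Q)<U(\nu_2)<U(\nu_1)$. Let $(r_j)_{j\ge1}$ be a sequence in $\mathcal D$, every tail of which is dense in $\mathcal D$ for the sup norm. Define
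$$p_j(x)\propto r_j(x)\exp\big(-x^{-1/3}\,\mathbf 1\{x\le1/j\}\big).$$
There are constants $C_j\ge1$ with $p_j(x)\le C_j\exp(-x^{-1/3})$ on $(0,1]$. Give $P_j$ the prior mass $2^{-j-1}/C_j$. Give $Q$ the rest, which is at least $\frac12$.

For $\nu\in\mathcal D$, the function $\log(\nu/p_j)$ is square-integrable, and
$$\mathrm{KL}(\nu,P_j)\le\mathrm{KL}(\nu,r_j)+\tfrac32\|\nu\|_\infty\,j^{-2/3}.$$
So the prior supports all of $\mathcal D$.

Take $u=U(Q)$. If the first reward of arm 1 is $x$, Bayes' formula gives $G_{1,1}(u)\le\exp(-x^{-1/3})/\min q$. This is at most $1/(2n)$ when $x\le\log^{-3}(2n/\min q)$. That event has probability at least a constant times $\log^{-3}n$. Lemma S-3 with $s=1$ completes the proof. ∎

## S-5 Proof of Theorem 4

**1 implies 2.** A prior of full support charges every $d$-ball, so it supports every law. By Theorem 2, it suffices to show that it surrounds every $\nu$.

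Fix $u<u'<U(\nu)$ and $Q\in B$. Condition 1 gives
$$\mathcal K(Q,u')<\mathcal K(Q,U(\nu))\le\mathrm{KL}(Q,\nu).$$
So some $P\in A$ has $\mathrm{KL}(Q,P)<\mathrm{KL}(Q,\nu)$. The function $\lambda\mapsto\int q\,(\nu/p)^\lambda$ equals 1 at zero, with derivative $\mathrm{KL}(Q,P)-\mathrm{KL}(Q,\nu)<0$. It is therefore at most $e^{-3\zeta}$ for some $\lambda\in(0,1)$ and $\zeta>0$.

Shrink $\zeta$ so that the $\zeta$-balls $N_\nu$ and $N_P$ about $\nu$ and $P$ lie in $A$. Set
$$\gamma=(1-\lambda)\,\Pi(\cdot\mid N_\nu)+\lambda\,\Pi(\cdot\mid N_P).$$
Then $g_\gamma\ge e^{-\zeta}\nu^{1-\lambda}p^\lambda$. Every $Q'$ within distance $\zeta$ of $Q$ thus satisfies $\int q'\nu/g_\gamma\le e^{-\zeta}$. Finitely many such balls cover the compact set $B$, which gives uniform constants $C$ and $\delta$.

**2 implies 3.** The right side of (1) is finite.

**3 implies 1.** Suppose that $\mathcal K(Q,u)=\mathcal K(Q,u')$, where $U(Q)\le u<u'\le\max U$. Let $\nu$ attain $\mathcal K(Q,u')$. Then $\nu\in A$, $Q\notin A$, and
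$$\mathrm{KL}(Q,P)\ge\mathrm{KL}(Q,\nu)\qquad\text{for all }P\in A.\tag{S-3}$$

By connectedness there is $\nu_2$ with $u<U(\nu_2)<U(\nu)$, and $\nu$ is not isolated. Choose a sequence $P_1,P_2,\dots$ that is dense in $\mathcal M$ and avoids $\nu$, with $P_1=Q$ and $P_2=\nu_2$. We construct a prior on this sequence that fails at the instance $(\nu,\nu_2)$.

*Step 1: under $Q$, the law $\nu$ can beat any finite set of rivals.* Fix $k$ and define
$$H_{k,s}=\big\{p_j^s\le e^{-\sqrt s}\,\nu^s\ \text{ for all }j\le k\text{ with }P_j\in A\big\}.$$
We claim that $\liminf_s\mathbb P_Q(H_{k,s})>0$.

By (S-3), the bounded variables $Y_j=\log(\nu/p_j)$ have nonnegative means under $Q$. The law of large numbers handles those with positive mean. Let $\Sigma$ be the covariance matrix of those with mean zero, if there are any.

Suppose that $\Sigma a=0$ for a probability vector $a$. Then $\sum_ja_jY_j=0$ almost everywhere, so
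$$\nu=\prod_jp_j^{a_j}\le\sum_ja_jp_j.$$
Both sides integrate to one. Equality in the arithmetic–geometric mean inequality forces $p_j=\nu$ whenever $a_j>0$, which is a contradiction.

Thus $\ker\Sigma$ contains no nonzero nonnegative vector. By Gordan's theorem of the alternative, the range of $\Sigma$ contains a strictly positive vector. So $\mathcal N(0,\Sigma)$ charges the open set where all coordinates exceed 1. The central limit theorem proves the claim.

*Step 2: the prior.* By Step 1 there are integers $s_1<s_2<\cdots$ with
$$e^{\sqrt{s_k}}\ \mathbb P_Q(H_{k,s_k})\ge s_k^k.$$
Let $L$ be the $d$-diameter of $\mathcal M$. Put $w_1=\frac12$, and $w_j=2^{-j}e^{-Ls_j-\sqrt{s_j}}$ for $j\ge2$. Take $\Pi\propto\sum_jw_j\delta_{P_j}$, which has full support.

For $s=s_k$, on the event $H_{k,s}$,
$$M_s:=\sum_{j:P_j\in A}w_jp_j^s\le e^{-\sqrt s}\nu^s+e^{Ls}\nu^s\sum_{j>k}w_j\le2e^{-\sqrt s}\nu^s.$$
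It follows that
$$\mathbb E_\nu\Big[\frac1{G_s(u)}\Big]\ge w_1\,\mathbb E_\nu\Big[\frac{q^s}{M_s}\Big]=w_1\,\mathbb E_Q\Big[\frac{\nu^s}{M_s}\Big]\ge\frac{s_k^k}4.$$

*Step 3: the regret.* Since $P_2\in A$, we always have $1/G_s(u)\le e^{Ls}/w_2$. Apply Lemma S-3 with $s=s_k$ and $n_k=s_k+\lceil e^{Ls_k}/w_2\rceil$. It gives
$$\mathbb E[T_{2,n_k}]\ge c\,(s_k^k/8-1),$$
while $\log n_k=O(s_k)$. The regret is therefore not bounded by any power of $\log n$. ∎

## S-6 Proof of Theorem 5

Fix a suboptimal arm $i$ and $0<\varepsilon<\Delta_i/3$. Since $U$ is uniformly continuous, one of the partitions, say $I_1,\dots,I_k$, is so fine that laws with equal cell probabilities have values within $\varepsilon$. Write $\bar Q$ for the vector of cell probabilities of $Q$.

The induced prior on the simplex has full support. Indeed, every vector equals $\bar Q$ for a law carried by the interiors of the cells, and $Q\mapsto\bar Q$ is continuous at such a law.

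Consider one arm, with law $\nu$. For a probability vector $q$, put $Q_q=\sum_jq_j\,\nu(\cdot\mid I_j)$, using any law on $I_j$ when $\nu(I_j)=0$. The criterion $\bar U(q)=U(Q_q)$ is continuous, and
$$\bar U(\bar\nu)=U(\nu),\qquad|U(Q)-\bar U(\bar Q)|\le\varepsilon,\qquad\mathrm{KL}(\bar\nu,q)=\mathrm{KL}(\nu,Q_q).$$

Let $\bar G_s$ and $\bar{\mathcal K}$ be the posterior tail and the divergence of this finite-alphabet problem. The display and the tail-free property give
$$\bar G_s(u+\varepsilon)\le G_s(u)\le\bar G_s(u-\varepsilon),\qquad\bar{\mathcal K}(\bar\nu,\cdot)\ge\mathcal K(\nu,\cdot).$$

By Proposition 1(a), the induced prior supports and surrounds $\bar\nu$. Take $u=U^*-2\varepsilon$ in (3). Lemma 3, applied with $\nu=\nu_1$, shows that the first term is finite. Section S-1.5, applied with $\nu=\nu_i$, then gives
$$\limsup_n\frac{\mathbb E[T_{i,n}]}{\log n}\le\frac1{\mathcal K(\nu_i,U^*-3\varepsilon)}.$$
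Let $\varepsilon\downarrow0$ and use Lemma S-1. ∎

## S-7 Proof of Corollary 1

Theorems 2, 4 and 5 and Proposition 1 give (1) throughout $\mathcal C^K$. In particular, TS is consistent on $\mathcal C$.

*The lower bound.* Replace $\nu_i$ by some $Q\in\mathcal C$ with $U(Q)>U^*$, and write $\mathbb P'$ for the resulting law. The Bretagnolle–Huber inequality and the divergence decomposition (Lattimore and Szepesvári, 2020, Theorem 14.2 and Lemma 15.1) give
$$\mathbb P(T_{i,n}>n/2)+\mathbb P'(T_{i,n}\le n/2)\ge\tfrac12\exp\big(-\mathbb E[T_{i,n}]\,\mathrm{KL}(\nu_i,Q)\big).$$
For a consistent policy, the left side is $o(n^{a-1})$ for every $a>0$. Hence $\liminf_n\mathbb E[T_{i,n}]/\log n\ge1/\mathrm{KL}(\nu_i,Q)$.

At a regular instance, the infimum of this divergence over $Q\in\mathcal M$ with $U(Q)>U^*$ is $\mathcal K(\nu_i,U^*)$. Restricting to $\mathcal C$ changes nothing in settings 1, 3 and 4.

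In setting 2, take $Q\in\mathcal M$ with finite divergence and a continuous partition of unity $(\varphi_j)$ with small supports. The density
$$\nu_i\sum_j\varphi_j\,\frac{Q\varphi_j}{\nu_i\varphi_j}$$
belongs to $\mathcal D$ and is weakly close to $Q$. It is the image of $Q$ under a Markov kernel that fixes $\nu_i$, so its divergence from $\nu_i$ is no larger. The infimum is again unchanged.

*Regularity.* If $\mathcal K(\nu_i,U^*)=\infty$, there is nothing to prove. Otherwise let $Q$ attain it. We must raise $U(Q)$ strictly at an arbitrarily small cost in divergence. For the Gaussian mean-variance, reduce the variance slightly.

On $[0,1]$, each of the three criteria has the form $U(P)=\max_bPw_b$ with continuous $w_b$. Take $w_b(x)=\rho x-(x-b)^2$ for the mean-variance, $w_b(x)=b-(b-x)_+/\alpha$ for CVaR, and $w_b(x)=x$ for the mean.

Let $b$ be optimal for $Q$, and let $x$ maximize $w_b$. If $Q$ were carried by the maximizers of $w_b$, then so would be $\nu_i\ll Q$. This would give $U(\nu_i)\ge U(Q)\ge U^*$, which is false. Hence $(1-\varepsilon)Q+\varepsilon\delta_x$ has a strictly larger value, and its divergence exceeds that of $Q$ by at most $-\log(1-\varepsilon)$. ∎
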